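\documentclass[onecolumn,draftclsnofoot,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\Reg}{\varepsilon}

\title{Robust Hypothesis Testing with Sinkhorn Uncertainty Sets in Near-Quadratic Time, with a Matching Query Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

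\begin{document}
\maketitle

\begin{abstract}
Wang and Xie proved strong duality for robust hypothesis testing over Sinkhorn balls centered at $n$ training samples, and asked whether their Monte-Carlo approximation of the minimax value is consistent. We show that it is not, and we prove a constructive form of their duality theorem. For every generating function, our algorithm returns a detector on the whole sample space and a feasible pair of distributions with duality gap at most $\delta$. For the exact error probabilities of randomized tests, it takes $\tilde O(n^2\delta^{-2}+n\delta^{-3})$ operations on single kernels or pairs of kernels. Each operation takes time $O(d)$ for the quadratic, $\ell_1$ and Hamming costs in dimension $d$. The bound does not depend on the radii, the regularization or the locations of the samples. Over general costs, the exponent two of $n$ is optimal, even for estimating the value alone.
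\end{abstract}

\section{Introduction}
When two hypotheses are known only through a few training samples, a test fitted to those samples can fail on new data. Robust testing guards against this by minimizing the worst-case risk over two uncertainty sets. The approach goes back to Huber~\cite{huber}, and has been developed for KL-divergence balls~\cite{levy,gul} and for Wasserstein balls~\cite{gao,xie}. In the Wasserstein case the problem is reduced to a finite convex program, whose \emph{least favorable distributions} (LFDs) are discrete.

Wang and Xie~\cite{wx} proposed Sinkhorn balls, whose LFDs spread over the whole sample space. Their main result~\cite[Proposition~1]{wx} exchanges the infimum over detectors with the supremum over distributions. Both sides remain infinite-dimensional, and the theorem does not say how to solve either one. They therefore solve a sampled problem and extend its solution by nearest neighbors. They leave open whether the sampled value converges to the true one.

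The closest later work is by Wang, Gao and Xie~\cite{wgx24}. It restricts the detector to a random feature class, proves consistency without a rate for a sampled mixed-integer program, and proposes a convex relaxation whose complexity is left for future study. Sampling methods for general Sinkhorn distributionally robust optimization (DRO) treat a finite-dimensional decision variable~\cite{sdro,iter}. LFDs have also been generated from learned convex potentials; see the account in~\cite[Section~1.1]{bridge}. We know of no bound in this literature on the time needed to come within $\delta$ of the minimax risk over all detectors.

In this paper we give such a bound, with the optimal exponent of $n$. Our contributions are the following.
\begin{enumerate}
\item We strengthen the duality theorem of~\cite{wx} to the construction of a $\delta$-saddle point in time near-quadratic in $n$ (Theorem~\ref{thm:main}). It covers every generating function, all radii, and every cost for which a pair of kernels can be handled as in Definition~\ref{def:oracle}. There are two ingredients:
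\begin{enumerate}
\item[(I)] a jump process on the dual variables that converges after a number of jumps near-linear in $n$, however large the gradients are;
\item[(II)] an exact simulation of this process in near-linear amortized time per jump, although the simulation draws from $n^2$ pairs of kernels.
\end{enumerate}
\item We show that for no $\eta>0$ and no function $F$ do $F(\delta)n^{2-\eta}$ kernel operations suffice over general costs (Theorem~\ref{thm:lower}).
\item We answer the open question of~\cite{wx} in the negative. The sampled value can stay near $0$ while the true value is $2$, the largest possible (Proposition~\ref{prop:mc}).
\end{enumerate}

Several of our tools have precedents. Our certificate is the Sinkhorn DRO dual of~\cite{sdro} with its logarithms linearized, and geometric means of densities are familiar from testing over KL balls~\cite{levy,gul}. Stochastic gradient methods have been applied to transport potentials~\cite{genevay} and to least favorable priors~\cite{smd}. We use quadratic drift arguments as in queueing control~\cite{neely}, and Poisson thinning~\cite{thin}. Our sampler is inspired by the self-adjusting coverage algorithm~\cite{klm} and by early rejection~\cite{early}. The lower bound is a reduction from a theorem of Azarmehr, Behnezhad, Roghani and Rubinstein~\cite{abrr}.

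Section~\ref{sec:setup} states the problem and the model of computation. Section~\ref{sec:method} presents the main theorem and the algorithm, Section~\ref{sec:app} treats error probabilities, optimality and the open question, and Section~\ref{sec:conc} concludes. Full proofs are in the Appendix.

\textit{Notations:} Let $\bF=\{0,1\}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\tilde O$ hides logarithmic factors. Densities, and integrals with no measure shown, refer to the reference measure $\nu$. Put $\phi(x)=x\log x-x+1\ge0$ and $\KL(g\|q)=\int q\,\phi(g/q)$, also when $g\ge0$ is not normalized. We often use Young's inequality
\begin{equation}\label{eq:young}
xb\le\phi(x)+e^b-1,\qquad x\ge0,\ b\in\bR.
\end{equation}

\section{Problem Setup}\label{sec:setup}
Let $\Omega\subseteq\bR^d$ be the sample space. For $k\in\bF$, let $\hP_k$ be the empirical distribution of the training samples $x_1^k,\dots,x_n^k$ of hypothesis $H_k$. A detector is a measurable map $T:\Omega\to\bR$, with positive values favoring $H_0$.

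\begin{definition}[Generating Function~\cite{gao,wx}]
A map $\ell:\bR\to[0,\infty]$ is a generating function if it is convex and non-decreasing, $\ell(0)=1$, and $\ell(v)\to0$ as $v\to-\infty$.
\end{definition}

The risk of $T$, and the smallest risk for a given pair of distributions, are
\[
\Phi(T;\bP_0,\bP_1)=\bE_{\bP_0}[\ell(-T)]+\bE_{\bP_1}[\ell(T)],\qquad
\Phi^*(\bP_0,\bP_1)=\inf_T\Phi(T;\bP_0,\bP_1).
\]
For uncertainty sets $\cP_0,\cP_1$, put
\[
\Phi_{\max}(T)=\sup_{\bP_k\in\cP_k,\,k\in\bF}\Phi(T;\bP_0,\bP_1),\qquad
V=\sup_{\bP_k\in\cP_k,\,k\in\bF}\Phi^*(\bP_0,\bP_1).
\]
Then $V\le\Phi_{\max}(T)$ for every $T$, and $T=0$ gives $V\le2$.

The running time depends on $\ell$ through one number. Let $J=\{v:\ell(v)+\ell(-v)<\infty\}$ and
\[
\psi(r)=\inf_{v\in J}\{r\ell(-v)+(1-r)\ell(v)\}\in[0,1],\qquad r\in[0,1].
\]
This function is concave and upper semicontinuous on an interval, hence continuous. Let $S_\ell(\delta)$ be the smallest integer $S\ge2$ such that the piecewise linear interpolant of $\psi$ at $0,1/S,\dots,1$ is within $\delta/16$ of $\psi$. Table~\ref{tab} covers the four choices in~\cite{wx}.

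\begin{table}[t]
\centering
\caption{The bound of Theorem~\ref{thm:main} for common generating functions, when $n\ge S_\ell(\delta)/\delta$.}\label{tab}
\begin{tabular}{llll}
\toprule
$\ell(v)$ & $\psi(r)$ & $S_\ell(\delta)$ & Operations\\
\midrule
$(1+v)_+$ & $2\min(r,1-r)$ & $2$ & $\tilde O(n^2\delta^{-2})$\\
$(1+v)_+^2$ & $4r(1-r)$ & $O(\delta^{-1/2})$ & $\tilde O(n^2\delta^{-7/2})$\\
$\log_2(1+e^v)$ & binary entropy in bits & $O(\delta^{-1})$ & $\tilde O(n^2\delta^{-5})$\\
$e^v$ & $2\sqrt{r(1-r)}$ & $O(\delta^{-2})$ & $\tilde O(n^2\delta^{-8})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries about Sinkhorn DRO}
Fix a cost $c$, a $\sigma$-finite measure $\nu$ on $\Omega$, and $\Reg>0$. The Sinkhorn distance is
\[
\cW_\Reg(\bP,\bQ)=\inf_{\pi}\ \bE_\pi\Big[c+\Reg\log\frac{\diff\pi}{\diff(\bP\otimes\nu)}\Big],
\]
where $\pi$ ranges over couplings of $\bP$ and $\bQ$. The uncertainty sets are $\cP_k=\{\bP:\cW_\Reg(\hP_k,\bP)\le\rho_k\}$. Define
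\[
N_i^k=\int e^{-c(x_i^k,\cdot)/\Reg},\qquad
q_i^k=\frac{e^{-c(x_i^k,\cdot)/\Reg}}{N_i^k},\qquad
\kappa_k=\frac{\rho_k}{\Reg}+\frac1n\sum_{i}\log N_i^k .
\]
We keep the assumptions of~\cite[Proposition~1]{wx}: each $c(x_i^k,\cdot)$ is non-negative and finite $\nu$-almost everywhere, $N_i^k<\infty$, and $\kappa_k\ge0$. After a change on a null set, the kernel densities $q_i^k$ are positive everywhere. We write $\bQ_i^k$ for the corresponding distributions.

Disintegrating the coupling, as in~\cite[Lemma~2]{wx}, shows that $\bP\in\cP_k$ if and only if
\begin{equation}\label{eq:ball}
\inf\Big\{\frac1n\sum_i\KL(g_i\|q_i^k):\ g_i\text{ probability densities},\ \frac{\diff\bP}{\diff\nu}=\frac1n\sum_ig_i\Big\}\le\kappa_k .
\end{equation}
The duality theorem of~\cite{wx} states that $\inf_T\Phi_{\max}(T)=V$. Our proofs do not use it.

\subsection{Model of Computation}
\begin{definition}[Kernel Operations]\label{def:oracle}
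For $i,j\in[n]$ and $\theta\in[0,1]$, a kernel operation does one of the following:
\begin{enumerate}
\item evaluates $q_i^k(z)$ for given $k$ and $z$;
\item returns $Z_{ij}(\theta)=\int(q_i^0)^\theta(q_j^1)^{1-\theta}$;
\item draws a point from the density $(q_i^0)^\theta(q_j^1)^{1-\theta}/Z_{ij}(\theta)$.
\end{enumerate}
\end{definition}
For $c(x,z)=\frac12\|x-z\|_2^2$ and Lebesgue measure, the last density is $\mathcal N(\theta x_i^0+(1-\theta)x_j^1,\Reg I_d)$, and
\[
Z_{ij}(\theta)=\exp\big(-\theta(1-\theta)\|x_i^0-x_j^1\|_2^2/(2\Reg)\big).
\]
For the $\ell_1$ cost it is a product of $d$ piecewise exponential densities with at most three pieces each. For the Hamming cost on $\{0,1\}^d$ with counting measure, it is a product of Bernoulli laws. In all three cases a kernel operation takes time $O(d)$.

We count kernel operations together with exact real arithmetic operations, including $\exp$, $\log$ and draws of standard random variables.

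\section{Methodology}\label{sec:method}
We first state the main result, and then build the algorithm in three steps.

\begin{theorem}[Constructive Strong Duality]\label{thm:main}
Let $\ell$ be any generating function, $\delta\in(0,1]$, $\beta\in(0,1/2]$ and $S=S_\ell(\delta)$. Algorithm~\ref{alg} returns a detector $\tilde T$, distributions $\tP_0,\tP_1$ and a number $\tilde V$ such that, with probability at least $1-\beta$,
\begin{equation}\label{eq:main}
\tP_k\in\cP_k\ \ (k\in\bF),\qquad
\Phi_{\max}(\tilde T)\le\Phi^*(\tP_0,\tP_1)+\delta,\qquad
|\tilde V-V|\le\delta .
\end{equation}
Its expected number of operations is
\begin{equation}\label{eq:time}
O\Big(\frac{S^3}{\delta^2}\,(n+S)\Big(n+\frac S\delta\Big)\log S\,\log(nS)\,\log\frac n\beta\Big),
\end{equation}
with an absolute implied constant. Evaluating $\tilde T$ at any point of $\Omega$ takes $O(n+S)$ operations.
\end{theorem}

Since $\Phi^*(\tP_0,\tP_1)\le V\le\Phi_{\max}(\tilde T)$, the detector is $\delta$-minimax and the pair is $\delta$-least favorable for the original sets $\cP_k$. The guarantee~\eqref{eq:main} holds whether or not the kernel operations are cheap. Letting $\delta\to0$ therefore recovers~\cite[Proposition~1]{wx} in full.

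\subsection{Step 1: A Certificate for the Worst-Case Risk}
Put $r_s=s/S$ and $\psi_s=\psi(r_s)$. We replace the curve of loss pairs $(\ell(-v),\ell(v))$ by a polygon:
\[
\cC=\{f\in\bR^2:\ r_sf_0+(1-r_s)f_1\ge\psi_s,\ s=0,\dots,S\},\qquad
\Psi(p)=\min_{f\in\cC}\ p\cdot f\quad(p\in\bR_+^2).
\]
The \emph{frontier} of $\cC$ is its set of coordinatewise minimal points. It consists of the vertices and the bounded edges.

\begin{lemma}[Polygonal Approximation]\label{lem:poly}
\leavevmode
\begin{enumerate}
\item[(a)] The frontier lies in $[0,S]^2$. It carries a continuous real map $v$, linear on each edge, with $\ell(-v(f))\le f_0+\delta/8$ and $\ell(v(f))\le f_1+\delta/8$.
\item[(b)] The function $\Psi$ is concave, positively homogeneous, non-decreasing and $S$-Lipschitz in each coordinate, and $\Psi(p)\le p_0+p_1$. If $\bP_0,\bP_1$ have positive densities $p_0,p_1$, then $\Phi^*(\bP_0,\bP_1)\ge\int\Psi(p_0,p_1)$.
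\end{enumerate}
\end{lemma}
The polygon and the map $v$ form a table of size $O(S)$ that depends only on $\ell$ and $\delta$. The algorithm receives $\ell$ in the form of this table.

Suppose for now that $\kappa_0,\kappa_1>0$. A \emph{state} is a pair $(y,u)$ with $y\in(0,\infty)^2$ and $u=(u_i^k)\in\bR^{2n}$. It determines
\[
\lambda_k=\frac{y_k}{\kappa_k},\qquad w_i^k=e^{-u_i^k/\lambda_k}q_i^k,\qquad A_k=\frac1n\sum_iw_i^k,
\]
and then a loss pair and tilted kernels
\begin{equation}\label{eq:f}
f(z)=\argmin_{f\in\cC}\sum_{k\in\bF}\lambda_kA_k(z)e^{f_k/\lambda_k},\qquad
\gamma_i^k=w_i^ke^{f_k/\lambda_k},\qquad p_k=\frac1n\sum_i\gamma_i^k .
\end{equation}
The objective in~\eqref{eq:f} is strictly convex, strictly increasing and coercive on $\cC\subseteq\bR_+^2$. So $f(z)$ is unique, lies on the frontier, and depends continuously on $(A_0(z),A_1(z))$.

Given $A_0(z)$ and $A_1(z)$, we find $f(z)$ in $O(S)$ operations. On an edge with normal $(r_s,1-r_s)$, the stationarity condition $(1-r_s)p_0=r_sp_1$ is linear in $f$ after taking logarithms. We clip its solution to the edge and keep the best point over all edges and vertices.

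The tilted kernels are not normalized. Their masses, relative entropies and risk are recorded by
\[
\mu_i^k=\int\gamma_i^k,\qquad K_k=\frac1{n\kappa_k}\sum_i\KL(\gamma_i^k\|q_i^k),\qquad B=\int p\cdot f ,
\]
and the certificate is
\[
D(y,u)=\sum_{k\in\bF}\Big[y_k+\frac1n\sum_i\big(u_i^k+\lambda_k(\mu_i^k-1)\big)\Big].
\]
The algorithm never computes these integrals.

\begin{lemma}[Certificate]\label{lem:cert}
The function $D$ is convex, and the following hold at every state.
\begin{enumerate}
\item[(a)] $\Phi_{\max}(v\circ f)\le D+\delta/4$. Also, $\int\Psi(p_0',p_1')\le D$ whenever each $p_k'$ is the density of a member of $\cP_k$.
\item[(b)] $B=\int\Psi(p_0,p_1)$, and
\begin{equation}\label{eq:gap}
D=B+\sum_{k\in\bF}\Big[y_k(1-K_k)+\frac1n\sum_iu_i^k(1-\mu_i^k)\Big].
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Step 2: Finding Least Favorable Distributions}
By~\eqref{eq:gap}, we want $\mu_i^k\approx1$, and $K_k\approx1$ unless $y_k$ is small. A mass $\mu_i^k$ can be exponentially large in $1/\lambda_k$, so the usual bounds for gradient methods deteriorate as the radius grows. We avoid this by keeping the size of each step fixed and letting the gradient set the \emph{rate} of steps. A coordinate in a bounded interval cannot move up much more often than it moves down, so large rates can last only briefly.

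Set
\begin{equation}\label{eq:par}
h=\frac1{\lceil140/\delta\rceil},\qquad a=\frac hS,\qquad\tau=\frac1{a^2}\log\frac{22n}\beta,\qquad\zeta=\frac S{nh}.
\end{equation}
We run a continuous-time Markov chain on $[0,\tau]$ from $u=0$, $y=(1,1)$. Its jumps and their rates are
\begin{equation}\label{eq:rates}
\begin{aligned}
u_i^k\to u_i^k+h&:\ \int(\gamma_i^k-q_i^k)_+, &\qquad u_i^k\to u_i^k-h&:\ \int(q_i^k-\gamma_i^k)_+,\\
y_k\to y_k+h&:\ K_k\mathbf 1\{y_k<4\}, & y_k\to y_k-h&:\ \mathbf 1\{y_k>h\}.
\end{aligned}
\end{equation}
Since $0\le f_k\le S$, we have $\gamma_i^k\ge q_i^k$ when $u_i^k=0$, and $\gamma_i^k\le q_i^k$ when $u_i^k=S$. Thus $u_i^k\in[0,S]$ and $y_k\in[h,4]$ at all times, and the state space is finite. A bar denotes the time average over $[0,\tau]$.

A \emph{stream of speed $b$} produces points $(k,i,z)\in\bF\times[n]\times\Omega$ with intensity $b\,(\gamma_i^k+q_i^k)(z)\,\diff\nu(z)$ per unit time, computed at the current state. Algorithm~\ref{alg} realizes~\eqref{eq:rates} by thinning two streams. The number in line~\ref{line:y} is a probability: since $\phi(x)\le(1+x)|\log x|$ and $|\log(\gamma_i^k/q_i^k)|\le S/\lambda_k$, it is at most $h/y_k\le1$.

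\begin{algorithm}[t]
\caption{Jump Algorithm for the Sinkhorn Robust Detector}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Kernel operations, radii $\kappa_k$, the table of Lemma~\ref{lem:poly}, and $\delta,\beta$.
\STATE Choose the parameters~\eqref{eq:par}. Replace any radius $\kappa_k=0$ by $a^2/2$.
\STATE Set $u=0$, $y=(1,1)$ and $\tilde V=0$.
\FOR{each event in the time interval $[0,\tau]$}
\STATE At a point $(k,i,z)$ of a stream of speed $1$, put $x=\gamma_i^k(z)/q_i^k(z)$. Add $\frac{f_k(z)x}{n\tau(1+x)}$ to $\tilde V$. With probability $\frac{|x-1|}{1+x}$, add $h\operatorname{sign}(x-1)$ to $u_i^k$.
\STATE\label{line:y} At a point $(k,i,z)$ of a second stream, of speed $\zeta$, define $x$ likewise. With probability $\frac{h\phi(x)}{S\kappa_k(1+x)}$, set $y_k\leftarrow\min(y_k+h,4)$.
\STATE At a ring of the $k$-th of two rate-one Poisson clocks, set $y_k\leftarrow\max(y_k-h,h)$.
\ENDFOR
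\STATE Let $\tilde T=v\circ f$, with $f$ given by~\eqref{eq:f} at the state $(\bar y,\bar u)$.
\STATE Let $\tP_k$ have density $\frac1n\sum_i\big[(1-28h)\bar\gamma_i^k/\bar\mu_i^k+28h\,q_i^k\big]$. If the original radius was zero, use $\frac1n\sum_iq_i^k$ instead.
\STATE \textbf{Return} $\tilde T$, $\tilde V$, and the path of the chain, which specifies $\tP_0,\tP_1$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Time Averages]\label{lem:avg}
With probability at least $1-\beta$, we have $|\tilde V-\bar B|\le7h$ and, for all $i$ and $k$,
\[
|\bar\mu_i^k-1|\le3h,\qquad
\overline{u_i^k(1-\mu_i^k)}\le6h,\qquad
\overline{y_k(1-K_k)}\le13h-4(\bar K_k-1)_+ .
\]
Moreover, $\bE[\bar\mu_i^k]\le2$.
\end{lemma}

\subsection{Step 3: Simulating the Streams}
The part $q_i^k$ of a stream can be sampled directly. For the part $\gamma_i^k$, we first dominate $p_0+p_1$ by geometric means of the mixtures $A_0$ and $A_1$. Define
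\[
L_s=r_s\lambda_0+(1-r_s)\lambda_1,\qquad\theta_s=\frac{r_s\lambda_0}{L_s},\qquad
M_s=e^{\psi_s/L_s}A_0^{\theta_s}A_1^{1-\theta_s}.
\]
Let $\omega_0=\omega_S=1$ and $\omega_s=1/\min(r_s,1-r_s)$ otherwise, so that $\sum_s\omega_s=O(S\log S)$. Put $M=\sum_s\omega_sM_s$.

\begin{lemma}[Envelope]\label{lem:env}
At every state, $p_0+p_1\le M\le(\sum_s\omega_s)(p_0+p_1)$ pointwise.
\end{lemma}

It remains to sample from a geometric mean of two mixtures. Fix $\theta\in[0,1]$, and write $w^k(I)=\sum_{i\in I}w_i^k$. We propose triples $(i,j,z)$ with intensity $(w_i^0)^\theta(w_j^1)^{1-\theta}(z)$. Ordinary rejection may need $n$ proposals per accepted point, with $2n$ kernel evaluations for each. This would make the whole algorithm cubic.

Instead, we reveal the components in random order and stop as soon as rejection is certain. Grow a chain $\{i\}=I_1\subset\dots\subset I_n=[n]$ by adding one uniformly random new index at a time. Independently, grow $\{j\}=I_1'\subset\dots\subset I_n'=[n]$. Put
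\[
R_t=\Big(\frac{w_i^0(z)}{w^0(I_t)(z)}\Big)^{1-\theta}\Big(\frac{w_j^1(z)}{w^1(I_t')(z)}\Big)^{\theta},
\]
so that $1=R_1\ge\dots\ge R_n$. Draw one uniform variable $U\in[0,1]$. The proposal \emph{passes stage $t$} if $R_t\ge U$, and it is discarded at the first stage it fails. With partial shuffles that are undone afterwards, each stage takes $O(1)$ operations.

\begin{lemma}[Early Rejection]\label{lem:early}
The locations $z$ of the proposals that pass stage $t$ have intensity at most
\[
\frac nt\ w^0([n])^\theta\,w^1([n])^{1-\theta},
\]
with equality for $t=n$.
\end{lemma}
Summing over $t$ gives $O(n\log 2n)$ operations per accepted point, whatever the weights and the kernels are.

\begin{IEEEproof}[Proof Sketch of Theorem~\ref{thm:main}]
Averaging~\eqref{eq:gap} and using Lemma~\ref{lem:avg} gives $\bar D\le\bar B+O(h)-4\Delta$, where $\Delta$ is the relative violation of the entropy constraints. Mixing the averaged kernels with the nominal ones restores feasibility and loses at most $2\Delta+O(h)$. Lemma~\ref{lem:cert} then forces $\Delta=O(h)$ and closes the gap. For fixed $S$ and $\delta$, the streams have $\tilde O(n)$ points in expectation. By Lemmas~\ref{lem:env} and~\ref{lem:early}, they cost $\tilde O(n)$ operations each on average.
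\end{IEEEproof}

\begin{remark}[Sampling from the LFDs]
Run the part $\gamma_i^k$ of a stream of speed $1$ along the recorded path, with fresh randomness. Given the path, the points with label $(k,i)$ form a Poisson process on $\Omega$ with intensity $\tau\bar\gamma_i^k$. Given their number, they are therefore independent exact draws from $\bar\gamma_i^k/\bar\mu_i^k$. One such run serves all $2n$ labels within the bound~\eqref{eq:time}, and needs no normalizing constant.
\end{remark}

\section{Applications}\label{sec:app}
We now apply the theorem to the error probabilities themselves, show that its exponent is optimal, and return to the question of~\cite{wx}.

\subsection{Composite Testing with Exact Error Probabilities}
Take $\ell(v)=(1+v)_+$. Then $S=2$, the frontier is the segment from $(0,2)$ to $(2,0)$, and we may take $v(f)=(f_1-f_0)/2\in[-1,1]$. Accept $H_0$ at $z$ with probability $(1+\tilde T(z))/2$. The type-I and type-II errors of this test sum to exactly $\Phi(\tilde T;\bP_0,\bP_1)/2$.

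By the Neyman--Pearson lemma, every test has error sum at least $\Phi^*(\tP_0,\tP_1)/2$ at the pair $(\tP_0,\tP_1)$. Hence, with probability at least $1-\beta$, our test is within $\delta/2$ of the smallest worst-case error sum among \emph{all} randomized tests. For the quadratic, $\ell_1$ and Hamming costs, the expected time is
\[
O\Big(d\Big(\frac{n^2}{\delta^2}+\frac n{\delta^3}\Big)\log(2n)\log\frac n\beta\Big).
\]
For fixed $\delta$ and $\beta$, this is within two logarithmic factors of evaluating the $n^2$ pairwise costs one by one.

\subsection{Query Complexity of the Minimax Risk}
We rely on the following result~\cite[Theorem~1]{abrr}, in the bipartite form used in~\cite[Section~4]{abrr}. For every $\eta>0$ there is $\delta>0$ such that estimating the maximum matching size of a bipartite graph with $n$ vertices on each side, within $\delta n$ and with probability at least $2/3$, requires $\Omega(n^{2-\eta})$ queries to the adjacency matrix.

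\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
Let $\ell(v)=(1+v)_+$. For every $\eta>0$ there is $\delta>0$ with the following property. Any algorithm that accesses the cost only through kernel operations, and on every instance estimates $V$ within $\delta$ with probability at least $2/3$, needs $\Omega(n^{2-\eta})$ kernel operations in the worst case. This holds already for finite $\Omega$, $\Reg=1$ and $\kappa_0=\kappa_1=\log 2n$.
\end{theorem}
The radii here are logarithmic in $n$. So the exponent cannot be lowered even at the price of a polynomial dependence on the radii.

\subsection{Inconsistency of the Monte-Carlo Approximation}
In our notation, the sampled problem of~\cite[Section~III-B]{wx} is as follows. For each $i$, draw $m$ points from $\bQ_i^0$ and $m$ points from $\bQ_i^1$. Let $\hat{\mathbb G}_i$ be the uniform distribution on these $2m$ points, and put $\diff\sigma_i^k=\frac{2q_i^k}{q_i^0+q_i^1}\diff\hat{\mathbb G}_i$. The sampled value $V_m$ is the supremum of $\Phi^*(\bP_0,\bP_1)$ over weights $\chi_i^k\ge0$ satisfying
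\begin{equation}\label{eq:mc}
\frac1n\sum_i\int\chi_i^k\log\chi_i^k\,\diff\sigma_i^k\le\kappa_k,\qquad
\int\chi_i^k\,\diff\sigma_i^k=\sigma_i^k(\Omega),\qquad
\bP_k=\frac{\sum_i\chi_i^k\sigma_i^k}{\sum_i\sigma_i^k(\Omega)} .
\end{equation}
The open question is whether $V_m\to V$ as $m\to\infty$.

\begin{proposition}[Inconsistency]\label{prop:mc}
Let $\ell$ be any real-valued generating function, and let $\Reg>0$, $\kappa_0,\kappa_1\ge0$ and $\eta>0$. There are training samples with $n=2$ and $d=1$ such that, for the quadratic cost and Lebesgue measure, $V=2$ and $\limsup_mV_m\le\eta$ almost surely.
\end{proposition}

The cause is that the measures $\hat{\mathbb G}_i$ have disjoint supports. A sampled point thus reveals its index $i$, which a real observation does not.

\begin{remark}[Reordering the Samples]
The failure is not confined to badly paired samples. For zero radii, \eqref{eq:mc} forces $\chi_i^k=1$. If $\nu$ has no atoms, the law of large numbers then gives $V_m\to\frac1n\sum_i\Phi^*(\bQ_i^0,\bQ_i^1)$, whereas $V=\Phi^*(\frac1n\sum_i\bQ_i^0,\frac1n\sum_i\bQ_i^1)$. For strictly concave $\psi$, Jensen's inequality makes the first quantity smaller unless all ratios $q_i^0/q_i^1$ agree almost everywhere.
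\end{remark}

\section{Conclusion}\label{sec:conc}
We turned strong duality for Sinkhorn robust testing into a near-quadratic construction of an approximate saddle point, uniformly in the radii and the regularization. We also showed that the earlier sampled problem is inconsistent. Our bounds count exact real operations. The lower bound concerns general costs, so a faster method for the quadratic cost is not excluded, and we do not claim that the dependence on $\delta$ is optimal.

\appendices
\section{Proofs of Technical Results}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:poly}]
(a) The constraints $s=0$ and $s=S$ give $\cC\subseteq\bR_+^2$. Every nonzero coefficient in a constraint is at least $1/S$, and $\psi_s\le1$. So a coordinate above $S$ can be lowered to $S$ without leaving $\cC$. Hence the frontier lies in $[0,S]^2$.

Let $\cC_\ell$ be the set of points that dominate $(\ell(-v),\ell(v))$ for some $v\in J$. It is convex and upward closed. For $f\in\cC$, interpolating between the constraints gives
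\[
rf_0+(1-r)f_1\ge\psi(r)-\delta/16\qquad\text{for all }r\in[0,1].
\]
If $f+(\delta/8,\delta/8)$ were outside $\cC_\ell$, a separating line would give an $r\in[0,1]$ with $rf_0+(1-r)f_1+\delta/8\le\psi(r)$, a contradiction. So a suitable $v(f)\in J$ exists at each vertex. Extend $v$ linearly along the edges. Convexity of $\ell$ preserves both inequalities.

(b) The function $\Psi$ is a minimum of linear functions with coefficients in $[0,S]^2$, and $(1,1)\in\cC$. This gives the listed properties. Now let $p_0,p_1>0$. If $T(z)\notin J$, then $p_0\ell(-T)+p_1\ell(T)=\infty$ at $z$. Otherwise $(\ell(-T(z)),\ell(T(z)))\in\cC$. In both cases $p_0\ell(-T)+p_1\ell(T)\ge\Psi(p_0,p_1)$, and we integrate.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cert}]
Up to linear terms, $D$ equals
\[
\int\min_{f\in\cC}\ \frac1n\sum_{k,i}\lambda_ke^{(f_k-u_i^k)/\lambda_k}q_i^k(z)\,\diff\nu(z).
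\]
Each summand is a perspective of the exponential, hence jointly convex in $(y,u,f)$. Minimizing over the convex set $\cC$ and integrating preserve convexity.

(a) For a probability density $g_i$, apply~\eqref{eq:young} with $x=g_i/q_i^k$ and $b=(f_k-u_i^k)/\lambda_k$. Multiplying by $\lambda_kq_i^k$ and integrating gives
\[
\int g_if_k\le u_i^k+\lambda_k\KL(g_i\|q_i^k)+\lambda_k(\mu_i^k-1).
\]
Average over $i$, use~\eqref{eq:ball}, and sum over $k$. This yields $\bE_{\bP_0}[f_0]+\bE_{\bP_1}[f_1]\le D$ for all $\bP_k\in\cP_k$. The first claim follows from Lemma~\ref{lem:poly}(a), and the second from $\Psi(p')\le p'\cdot f$.

(b) The gradient of the objective in~\eqref{eq:f} at $f(z)$ is $p(z)$. By first-order optimality, $f(z)$ minimizes $f'\mapsto p(z)\cdot f'$ over $\cC$, so $p\cdot f=\Psi(p)$. Since $\lambda_k\log(\gamma_i^k/q_i^k)=f_k-u_i^k$,
\[
y_kK_k=\int p_kf_k-\frac1n\sum_i\big(u_i^k\mu_i^k+\lambda_k(\mu_i^k-1)\big).
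\]
Substituting this into the right side of~\eqref{eq:gap} gives $D$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:avg}]
Note that $a\le h/2\le1/280$ and $\tau\ge a^{-2}$.

\emph{Concentration.} Consider a marked point process on $[0,\tau]$ with bounded predictable total intensity. Let $\Lambda$ be its compensator and $|\Lambda|$ the random total mass of $\Lambda$. For a bounded predictable function $X$ of the time and the mark, the process $\exp(\sum X-\int(e^X-1)\diff\Lambda)$ is a non-negative supermartingale started at $1$, where the sum runs over the points so far~\cite{bremaud}.

Let $H$ be predictable with $|H|\le b$, and take $X=\pm aH/b$. Then $e^X-1\le X+a^2$. By Markov's inequality, with probability at least $1-2e^{-a^2\tau}$,
\begin{equation}\label{eq:conc}
\Big|\sum H-\int H\,\diff\Lambda\Big|\le ab\,(|\Lambda|+\tau).
\end{equation}
Our intensities are bounded because the state space is finite. We apply~\eqref{eq:conc} $4n+7\le11n$ times, so all applications hold together with probability at least $1-\beta$. We drop the indices $i,k$ below.

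\emph{Masses ($2n$ applications).} The upward and downward rates of $u$ have difference $\mu-1$ and sum at most $\mu+1$. Let $H=\pm1$ be the direction of a jump of $u$. Then $\sum H=u(\tau)/h\in[0,1/a]$, and $1/a\le a\tau$. So~\eqref{eq:conc} gives $|\bar\mu-1|\le a+a(\bar\mu+2)$. Therefore
\[
|\bar\mu-1|\le\frac{4a}{1-a}\le3h.
\]
In particular $\bar\mu\le2$, and $|\Lambda|\le3\tau$ for the jumps of $u$. Separately, the identity $\bE\sum H=\bE\int H\diff\Lambda$ gives $\bE[\bar\mu]\le1+a\le2$.

\emph{The terms $u(1-\mu)$ ($2n$ applications).} Let $H$ be the increment of $u^2/(2h)$ at a jump of $u$. Then $H=\pm u+h/2$ and $|H|\le S$. Also $\sum H\ge0$, because $u(0)=0$. The compensator of $\sum H$ grows at rate at most $u(\mu-1)+h(\mu+1)/2$. Dividing~\eqref{eq:conc} by $\tau$ gives
\[
\overline{u(1-\mu)}\le\tfrac32h+4aS\le6h.
\]

\emph{The jump rate of $y$ (two applications).} Let $\Lambda^+$ and $\Lambda^-\le\tau$ be the integrated upward and downward rates of $y$. With $H=\pm1$ the direction of a jump, $\sum H\le4/h\le2/a\le2a\tau$. Hence
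\[
\Lambda^+-\tau\le2a\tau+a(\Lambda^++2\tau).
\]
So $\Lambda^+\le2\tau$, and $|\Lambda|\le3\tau$ for the jumps of $y$.

\emph{The terms $y(1-K)$ (four applications).} For $y^\circ\in\{h,4\}$, let $H$ be the increment of $(y-y^\circ)^2/(2h)$ at a jump of $y$. Then $|H|\le4$ and $\sum H\ge-8/h\ge-2h\tau$. If $\varrho^+$ and $\varrho^-$ are the current upward and downward rates, the compensator of $\sum H$ grows at rate
\[
(y-y^\circ)(\varrho^+-\varrho^-)+\tfrac h2(\varrho^++\varrho^-).
\]
The first term is at most $(y-y^\circ)(K-1)$. For $h<y<4$ the two are equal. At $y=4$ we have $y-y^\circ\ge0$ and $\varrho^+-\varrho^-=-1\le K-1$. At $y=h$ we have $y-y^\circ\le0$ and $\varrho^+-\varrho^-=K\ge K-1$. Thus~\eqref{eq:conc} yields
\[
\overline{(y-y^\circ)(1-K)}\le2h+\tfrac32h+16a\le12h.
\]
Use $y^\circ=4$ if $\bar K>1$, and $y^\circ=h$ otherwise. This gives $\overline{y(1-K)}\le13h-4(\bar K-1)_+$.

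\emph{The value (one application).} On the first stream, take $H=f_k\gamma_i^k/(\gamma_i^k+q_i^k)\in[0,S]$. Then $\sum H=n\tau\tilde V$, $\int H\diff\Lambda=n\tau\bar B$ and $|\Lambda|\le6n\tau$. So $|\tilde V-\bar B|\le7aS=7h$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:env}]
Fix $z$. Since $\theta_s/\lambda_0=r_s/L_s$ and $(1-\theta_s)/\lambda_1=(1-r_s)/L_s$,
\[
p_0^{\theta_s}p_1^{1-\theta_s}=M_s\exp\Big(\frac{r_sf_0+(1-r_s)f_1-\psi_s}{L_s}\Big)\ge M_s,
\]
with equality when constraint $s$ is active at $f(z)$. Hence $M_s\le p_0+p_1$, which gives the upper bound.

The Karush--Kuhn--Tucker conditions for~\eqref{eq:f} give $p=\sum_s\pi_s(r_s,1-r_s)$, where $\pi_s\ge0$ vanishes for inactive $s$. For active $s$, with the convention $0^0=1$,
\[
M_s=p_0^{\theta_s}p_1^{1-\theta_s}\ge\pi_s\,r_s^{\theta_s}(1-r_s)^{1-\theta_s}\ge\pi_s/\omega_s .
\]
Therefore $p_0+p_1=\sum_s\pi_s\le M$.
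\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:early}]
Fix $z$. A proposal passes stage $t$ with probability $\bE[R_t]$. The two chains are independent, so the intensity in question is
\begin{equation}\label{eq:factor}
\Big(\sum_iw_i^0\,\bE\big[w^0(I_t)^{\theta-1}\big]\Big)\Big(\sum_jw_j^1\,\bE\big[w^1(I_t')^{-\theta}\big]\Big).
\end{equation}
In the $i$-th summand, $I_t$ is uniform among the $t$-subsets that contain $i$. Let $I$ be uniform among all $t$-subsets of $[n]$. It contains $i$ with probability $t/n$, so the first factor equals
\[
\frac nt\,\bE\Big[\sum_{i\in I}w_i^0\,w^0(I)^{\theta-1}\Big]
=\frac nt\,\bE\big[w^0(I)^\theta\big]
\le\frac nt\Big(\frac tn\,w^0([n])\Big)^\theta
=\Big(\frac nt\Big)^{1-\theta}w^0([n])^\theta,
\]
by Jensen's inequality. In the same way, the second factor of~\eqref{eq:factor} is at most $(n/t)^\theta w^1([n])^{1-\theta}$. Both bounds are equalities for $t=n$.
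\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{The duality gap.} Suppose first that both radii are positive, and work on the event of Lemma~\ref{lem:avg}. Put $\Delta=\max_k(\bar K_k-1)_+$. Averaging~\eqref{eq:gap} over time gives
\begin{equation}\label{eq:up}
\bar D\le\bar B+38h-4\Delta .
\end{equation}
Let $g_i^k=\bar\gamma_i^k/\bar\mu_i^k$. We have $\KL(\bar\gamma_i^k\|q_i^k)=\bar\mu_i^k\KL(g_i^k\|q_i^k)+\phi(\bar\mu_i^k)$. Since $\phi$ is non-negative and convex,
\[
\frac1n\sum_i\KL(g_i^k\|q_i^k)\le\frac{\kappa_k\bar K_k}{1-3h}\le\frac{\kappa_k}{\alpha_*},\qquad
\alpha_*:=\frac{1-3h}{1+\Delta}\ge1-3h-\Delta .
\]
For $\alpha\in[0,1]$, put $p_k^\alpha=\frac1n\sum_i(\alpha g_i^k+(1-\alpha)q_i^k)$. By convexity and~\eqref{eq:ball}, this is the density of a member of $\cP_k$ whenever $\alpha\le\alpha_*$.

Next, $p_k^\alpha\ge\alpha\bar p_k/(1+3h)$. Lemmas~\ref{lem:poly}(b) and~\ref{lem:cert}(b) and Jensen's inequality give $\bar B\le\int\Psi(\bar p)\le2(1+3h)$. By monotonicity and homogeneity of $\Psi$,
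\begin{equation}\label{eq:low}
\int\Psi(p^\alpha)\ge\frac{\alpha\bar B}{1+3h}\ge\bar B-2(1+3h-\alpha).
\end{equation}
Take $\alpha=\alpha_*$. Lemma~\ref{lem:cert}(a) holds at every time, so~\eqref{eq:low} and~\eqref{eq:up} give
\[
\bar B-12h-2\Delta\le\int\Psi(p^{\alpha_*})\le\bar D\le\bar B+38h-4\Delta .
\]
Hence $\Delta\le25h$ and $\alpha_*\ge1-28h$. The output corresponds to $\alpha=1-28h$, so $\tP_k\in\cP_k$. Its densities are positive, and~\eqref{eq:low} with Lemma~\ref{lem:poly}(b) gives $\Phi^*(\tP_0,\tP_1)\ge\bar B-62h$. By Lemma~\ref{lem:cert} and~\eqref{eq:up},
\[
\Phi_{\max}(\tilde T)\le D(\bar y,\bar u)+\delta/4\le\bar D+\delta/4\le\bar B+38h+\delta/4 .
\]

Now suppose that a zero radius was replaced by $a^2/2$. The last bound holds for the enlarged set, hence for the original one. By joint convexity of $\KL$ and Pinsker's inequality, $p_k^{1-28h}$ is within $a$ of $\frac1n\sum_iq_i^k$ in $L^1(\nu)$. The latter density is positive and feasible for radius zero. Substituting it lowers $\int\Psi$ by at most $Sa=h$. In all cases, therefore,
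\[
\bar B-64h\le\Phi^*(\tP_0,\tP_1)\le V\le\Phi_{\max}(\tilde T)\le\bar B+38h+\delta/4 .
\]
Since $h\le\delta/140$ and $|\tilde V-\bar B|\le7h$, this proves~\eqref{eq:main}.

\emph{Exact simulation.} Between jumps, a stream is a Poisson process, so we may restart its simulation after each jump. We describe speed $1$; for speed $\zeta$, all rates are multiplied by $\zeta$.

The part $q_i^k$ has total rate $2n$ and uniform labels. Its locations come from the third kernel operation with $\theta\in\{0,1\}$.

For the part $\gamma_i^k$, give each triple $(s,i,j)$ the rate
\begin{equation}\label{eq:leaf}
\omega_se^{\psi_s/L_s}\int(w_i^0)^{\theta_s}(w_j^1)^{1-\theta_s}
=\omega_s\exp\Big(\frac{\psi_s-r_su_i^0-(1-r_s)u_j^1}{L_s}\Big)Z_{ij}(\theta_s).
\end{equation}
Store these rates in the leaves of a balanced binary tree of partial sums. The next proposal time and its triple can then be drawn in $O(\log(nS))$ operations. Draw $z$ by the third kernel operation, and apply early rejection with $\theta=\theta_s$.

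By Lemma~\ref{lem:early}, the locations that pass all stages have intensity $\sum_s\omega_snM_s=nM$. At such a location, compute $f(z)$, $M(z)$ and all $\gamma_i^k(z)$ in $O(n+S)$ operations. Output a new label $(k,i)$ with probability $\gamma_i^k(z)/(nM(z))$, and discard the point with the remaining probability. By Lemma~\ref{lem:env}, the label probabilities sum to at most one. The output has intensity exactly $\gamma_i^k$.

\emph{Operation count.} By Lemma~\ref{lem:early}, proposals pass stage $t$ at total rate at most $(n/t)\int nM$. The case $t=1$ counts all proposals. Summing over the stages, and adding the tree searches and the final evaluations, the expected work per unit time is $O(n\log(nS)+S)\int nM$. By Lemma~\ref{lem:env},
\[
\int nM=O(S\log S)\sum_{k,i}\mu_i^k .
\]
The part $q_i^k$ adds $O(n(n+S))$ per unit time. Lemma~\ref{lem:avg} gives $\bE\sum_{k,i}\bar\mu_i^k\le4n$. So the two streams together have expected cost
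\begin{equation}\label{eq:cost}
O\big((1+\zeta)\,n\tau\,S\log S\,(n\log(nS)+S)\big).
\end{equation}

It remains to maintain the tree. A jump of $u$ changes $(S+1)n$ of the rates~\eqref{eq:leaf} and costs $O(Sn\log(nS))$. There are at most $6n\tau$ such jumps in expectation. Building the tree, initially or after a jump of $y$, costs $O(Sn^2)$. Each $y_k$ has at most $\tau$ downward jumps in expectation, and its upward jumps exceed its downward jumps by at most $4/h=O(\tau)$. Recording the path and updating $(\bar y,\bar u)$ costs $O(1)$ per jump.

All of this is within~\eqref{eq:cost}. Since $(1+\zeta)n=n+S/h$, substituting~\eqref{eq:par} gives~\eqref{eq:time}. Finally, $\tilde T(z)$ requires $A_0(z)$, $A_1(z)$, $f(z)$ and $v(f(z))$, which take $O(n+S)$ operations.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Take $\delta$ from the quoted result of~\cite{abrr}. Let $G\in\{0,1\}^{n\times n}$ be the adjacency matrix of a bipartite graph with maximum matching size $\mathsf m$. Let $\Omega=[n]\times[n]\times\bF$ with counting measure, and fix any $2n$ distinct points of $\Omega$ as training samples. Define
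\[
E_i^0=\{(i,j,0):j\in[n]\},\qquad E_j^1=\{(i,j,1-G_{ij}):i\in[n]\}.
\]
Thus $E_i^0$ meets $E_j^1$ exactly when $G_{ij}=1$, and then only at $(i,j,0)$.

Put $\kappa=\log2n$, $b=4(\kappa+1)/\delta$ and $\xi=e^{-b}/(2n)$. Let $c(x_i^k,z)$ be $0$ on $E_i^k$ and $\log(1/\xi)$ elsewhere. All normalizing constants equal $N=n+(2n^2-n)\xi\in[n,2n]$. So the radii $\rho_k=\kappa-\log N$ do not depend on $G$, and they give $\kappa_k=\kappa$.

\emph{Each kernel operation needs at most two queries.} A density value depends on at most one entry of $G$. Next, for each cell $(i',j')$, sum $(q_i^0)^\theta(q_j^1)^{1-\theta}$ over the two points $(i',j',0)$ and $(i',j',1)$. If $j'\ne j$, the sum does not involve $G$. If $j'=j$ and $i'\ne i$, then $q_i^0$ is constant on the cell, while $q_j^1$ takes the values $1/N$ and $\xi/N$ in some order. Again the sum does not involve $G$. So $G_{ij}$ determines all cell sums, and hence $Z_{ij}(\theta)$. To sample, draw a cell, query its entry of $G$, and draw the last coordinate.

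\emph{Lower bound on $V$.} For each edge $(i,j)$ of a maximum matching, replace both $q_i^0$ and $q_j^1$ by the point mass at $(i,j,0)$. Each replacement has divergence $\log N\le\kappa$, so the resulting mixtures are feasible. For $\ell(v)=(1+v)_+$, the value $\Phi^*$ is twice the common mass of the two distributions. Hence $V\ge2\mathsf m/n$.

\emph{Upper bound on $V$.} By K\H{o}nig's theorem there is a vertex cover $(U_0,U_1)$ with $|U_0|+|U_1|=\mathsf m$. Let $T=1$ on $\bigcup_{i\notin U_0}E_i^0$ and $T=-1$ elsewhere. The loss under $H_k$ is at most $2$, and it vanishes on $E_i^k$ for $i\notin U_k$.

We have $\bQ_i^k(\Omega\setminus E_i^k)\le2n\xi=e^{-b}$. For a probability density $g_i$, inequality~\eqref{eq:young} therefore gives
\[
b\int_{\Omega\setminus E_i^k}g_i\le\KL(g_i\|q_i^k)+1 .
\]
Averaging over $i$ and using~\eqref{eq:ball},
\[
V\le\Phi_{\max}(T)\le\frac{2\mathsf m}n+\frac{4(\kappa+1)}b=\frac{2\mathsf m}n+\delta .
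\]
So if $|\tilde V-V|\le\delta$, then $|n\tilde V/2-\mathsf m|\le\delta n$. The quoted lower bound now applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:mc}]
For $b>0$, take $x_1^0=x_2^1=b$ and $x_2^0=x_1^1=-b$. Both uncertainty sets contain the distribution $\frac12\mathcal N(b,\Reg)+\frac12\mathcal N(-b,\Reg)$. Convexity gives $\ell(-v)+\ell(v)\ge2$ for all $v$, so $V=2$.

Almost surely, $\hat{\mathbb G}_1$ and $\hat{\mathbb G}_2$ have disjoint supports for every $m$. Fix $v>0$. On the support of $\hat{\mathbb G}_i$, set $T(z)=v$ if $zx_i^0>0$, and $T(z)=-v$ otherwise. Let $F_i^k=\{z:zx_i^k\le0\}$. Since $x_i^1=-x_i^0$, the loss under $H_k$ on this support is at most $\ell(-v)+\ell(v)\mathbf 1_{F_i^k}$.

For weights satisfying~\eqref{eq:mc}, the mass constraint gives $\int\phi(\chi_i^k)\diff\sigma_i^k=\int\chi_i^k\log\chi_i^k\,\diff\sigma_i^k$. So~\eqref{eq:young} implies
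\[
b\sum_i\int_{F_i^k}\chi_i^k\,\diff\sigma_i^k\le2\kappa_k+e^b\sum_i\sigma_i^k(F_i^k).
\]
The right side does not depend on the weights. By the strong law of large numbers, almost surely $\sigma_i^k(\Omega)\to1$ and $\sigma_i^k(F_i^k)\to\bQ_i^k(F_i^k)\le e^{-b^2/(2\Reg)}$. Bounding $\Phi^*$ by the risk of $T$ gives
\[
\limsup_{m\to\infty}V_m\le2\ell(-v)+\frac{\ell(v)}b\Big(\kappa_0+\kappa_1+2e^{b-b^2/(2\Reg)}\Big).
\]
Choose $v$ so that the first term is at most $\eta/2$, and then $b$ so that the second term is at most $\eta/2$.
\end{IEEEproof}

\end{document}
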